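\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{question}{Question}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{properties}{Properties}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Mass Production in ReLU DNNs and Its Application to Kolmogorov Superpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous piecewise linear function $g$ with $P$ segments is represented by a ReLU deep neural network (DNN) with $\mathcal O(\sqrt P)$ neurons and $\mathcal O(P)$ parameters. This paper studies the exact representation of $t$ copies, $(g(x_1),\dots,g(x_t))$, without weight sharing. We first prove that $t^{1/2+o(1)}\sqrt P$ neurons suffice for every $t\le P$. We then show that, for $t$ up to a fixed power of $P$, all copies fit into a fully connected network of width $N$ and depth $L$ with $N^2L=\mathcal O(P)$. The constant is absolute, so this is the parameter count of one copy. For the sum $g(x_1)+\dots+g(x_t)$, we determine the whole trade-off up to logarithmic factors: $P\approx\min\{N^2L,\,N^2L^2/t\}$. Matching lower bounds are proved for all three results. As an application, a Kolmogorov superposition is represented with as many parameters as its univariate functions have segments, up to a factor independent of the dimension, once the grids are fine enough.
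\end{abstract}

\section{Introduction and motivation}

Most expressivity results for ReLU deep neural networks (DNNs) are proved by assembling small networks into a large one. A basic block is the representation of a continuous piecewise linear (CPwL) function of one variable, whose cost is known up to constants.

\begin{lemma}[He \cite{he}; see also \cite{daub}]\label{lem:he}
Every CPwL function on $[0,1]$ with at most $N^2L$ segments is represented by a ReLU DNN with $L+1$ hidden layers and $6N+4$ neurons per layer.
\end{lemma}

In \cite{he}, this lemma is carried to high dimensions through the Kolmogorov Superposition Theorem (KST) in Lorentz's form,
\begin{equation}\label{eq:lorentz}
f(x)=\sum_{k=0}^{2d}g\Big(\sum_{i=1}^d\lambda_i\phi_k(x_i)\Big).
\end{equation}
The point of this form is that a single outer function occurs $2d+1$ times. The network in \cite{he} makes no use of this, since it contains a separate block for every occurrence. In general, $t$ occurrences of a function with $P$ segments then cost about $t\sqrt P$ neurons and at least $tP$ parameters, although there are only $\mathcal O(P)$ numbers to store. The same issue arises whenever a model with a shared nonlinearity is rewritten as a standard ReLU DNN. A feedforward network uses each weight only once, so the loss may appear unavoidable.

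\begin{question}\label{q1}
How many neurons are needed to represent $(g(x_1),\dots,g(x_t))$ exactly, for an arbitrary CPwL function $g$ with $P$ segments?
\end{question}

\begin{question}\label{q2}
Can this be done with $\mathcal O(P)$ parameters, with a constant independent of $t$? For the sum $\sum_i g(x_i)$, which appears in KST, which widths and depths are possible?
\end{question}

For $t\le P$, we show that the answer to Question~\ref{q1} is $t^{1/2+o(1)}\sqrt P$ (Theorems~\ref{thm:neurons} and \ref{thm:lower}). The first part of Question~\ref{q2} has a positive answer as soon as the width $N$ and the depth $L$ exceed a fixed polynomial in $t\log P$ (Theorem~\ref{thm:params}). For the sum, the conditions
\[
N\gtrsim t,\qquad N^2L\gtrsim P,\qquad N^2L^2\gtrsim tP
\]
are necessary, and they are sufficient up to powers of $\log P$ (Theorems~\ref{thm:sums} and \ref{thm:lower}). The knots and values of $g$ are arbitrary real numbers, and all representations are exact on the whole cube $[0,1]^t$.

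There are two difficulties. First, all $t$ inputs may fall into the same segment, so one stored slope must multiply $t$ different numbers. A ReLU network cannot read the slope once and pass it on, because it cannot multiply two variables. Second, inputs must be routed to the weights they need. Routing is a discrete decision, whereas the network is continuous.

The paper is organized as follows. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:upper} contains the constructions, and Section~\ref{sec:lower} proves their optimality. Section~\ref{sec:kst} gives the application to KST, and Section~\ref{sec:end} lists what remains open.

\subsection{Related work}

\paragraph{Expressive power of ReLU DNNs}
Two hidden layers of width $\mathcal O(N)$ were used in \cite{syz} to interpolate $N^2$ points. Exact representations of CPwL functions with optimal parameter count are given in \cite{daub,he}. Many constructions make discrete decisions, fail on a thin ``trifling'' region, and repair the failure with shifted copies of the network. In dimension $t$ this takes $3^t$ copies in \cite{lu} and $\mathcal O(t)$ copies in \cite{nagler}. Either factor would cancel our savings, so we use a different device.

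\paragraph{Mass production and batch codes}
Uhlig \cite{uhlig} proved that $2^{o(n/\log n)}$ copies of any Boolean function of $n$ bits can be computed with $(1+o(1))2^n/n$ gates. Paul \cite{paul} used sorting for a similar purpose. Theorem~\ref{thm:params} is an analogue of Uhlig's theorem for real data and fully connected networks. Our storage schemes are batch codes in the sense of \cite{ikos}, which also contains the construction from expanders; for codes from finite geometry, see \cite{pv}. Theorem~\ref{thm:experts} rests on the induced matchings that Ruzsa and Szemer\'edi \cite{rs} obtained from Behrend's sets \cite{behrend}. Induced matchings were used to prevent interference in communication networks in \cite{blm}. Our treatment of undecided inputs is in the spirit of metastability-containing circuits \cite{ffl}. The lower bound adapts the dimension argument of Shoup and Smolensky \cite{ss}, in the form used by Raz \cite{raz}.

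\paragraph{KST and its applications in DNNs}
The reduction to one outer function is due to Lorentz \cite{lorentz}, and the reduction to one inner function to Sprecher \cite{sprecher}. ReLU networks based on KST are studied in \cite{my,sh,lai,he}, and Kolmogorov--Arnold networks are converted to standard networks in \cite{wang}. We know of no earlier ReLU construction for these superpositions that shares the cost of an arbitrary univariate function among its occurrences.

\section{Notation and preliminary}\label{sec:notation}

Let $\sigma(u)=\max\{0,u\}$. A ReLU DNN with $L$ hidden layers is a map
$T_{L+1}\circ\sigma\circ T_L\circ\dots\circ\sigma\circ T_1$ with affine $T_\ell$. Its depth is $L$, its width is the size of its largest hidden layer, and its neurons are its hidden units.

\begin{notation}
We use the following symbols.
\begin{itemize}
\item $\mathcal N_N^L$ is the class of maps represented with width $N$ and depth $L$.
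\item $\mathcal A_P$ is the class of CPwL functions on $[0,1]$ with at most $P$ segments.
\item For $x\in[0,1]^t$, we put $g^{\times t}(x)=(g(x_1),\dots,g(x_t))$ and $g^{+t}(x)=\sum_i g(x_i)$.
\item $[n]=\{1,\dots,n\}$, $\clip(u)=\sigma(u)-\sigma(u-1)$, and $\log=\log_2$.
\item $C$ denotes an absolute constant that may change from line to line. Constants in $\mathcal O(\cdot)$ are absolute as well.
\end{itemize}
\end{notation}

\begin{properties}
We use the following known facts freely.
\begin{itemize}
\item Networks can be composed and run in parallel. A value is carried through a layer by two neurons. The maximum or minimum of $n$ numbers takes width $\mathcal O(n)$ and depth $\mathcal O(\log n)$.
\item By Lemma~\ref{lem:he}, a CPwL function with $n$ segments on a compact interval takes width $\mathcal O(\sqrt n)$ and depth $2$, or width $\mathcal O(N)$ and depth $\mathcal O(1+n/N^2)$.
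\item If $v\in[0,M]$ and $b\in\{0,1\}$, then $bv=\min\{v,Mb\}$. Boolean gates and the binary digits of an integer input are computed exactly. Hence arithmetic on integers of size at most $n$ takes $(\log n)^C$ neurons. The output on other inputs will not matter.
\item A fixed network of comparators $(a,a')\mapsto(\min\{a,a'\},\max\{a,a'\})$ sorts $n$ numbers in depth $\mathcal O(\log^2n)$ \cite{batcher}.
\item For $k\ge2$ there is a set $Z$ of $k$ positive integers, none exceeding $k2^{C\sqrt{\log k}}$, in which $z'+z''=2z$ implies $z'=z''=z$ \cite{behrend}.
\end{itemize}
\end{properties}

\section{Expressive power of ReLU DNNs for many copies of a function}\label{sec:upper}

Throughout this section $t,P\ge4$. We first build continuous routing networks. We then use them to minimize the number of neurons, to minimize the number of parameters, and finally to treat sums at general width and depth.

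\subsection{Continuous routing}

\begin{lemma}\label{lem:hinge}
For $n\ge4$, the map $(y,z)\mapsto\big(\sum_{i=1}^n\sigma(z_k-y_i)\big)_{k\in[n]}$ on $\mathbb R^{2n}$ is represented with width $n(\log n)^C$ and depth $(\log n)^C$.
\end{lemma}

\begin{proof}
For a list $u$, let $E_u(s)=\sum_i\sigma(s-u_i)$. Since $E_y(z_k)=E_{(y,z)}(z_k)-E_z(z_k)$, it suffices to evaluate $E=E_u$ at all entries of a list $u$ of length $n'\le2n$.

Sort $u$ and keep all intermediate values. At the sorted entries,
$E(u_{(k)})=\sum_{i<k}(u_{(k)}-u_{(i)})$ is a linear expression. Now go through the comparators in reverse order. If one of them had input $a$ and outputs $a^-,a^+$, then
\[
E(a)=\max\big\{E(a^-)-n'|a-a^-|,\ E(a^+)-n'|a-a^+|\big\},
\]
because $E$ is $n'$-Lipschitz and $a\in\{a^-,a^+\}$.
\end{proof}

A \emph{message} is a pair $(a,w)$ with $w\in[0,1]$, whose key $a$ is an integer whenever $w>0$. When $w=0$, the key may be any real number.

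\begin{lemma}\label{lem:keys}
A network of width $n(\log n)^C$ and depth $(\log n)^C$ takes $n\ge4$ messages $(a_i,w_i)$ and $n$ real numbers $b_k$, and returns
\[
\sum_{i:\,a_i=b_k}w_i\qquad\text{and}\qquad\max_{i:\,a_i=b_k}w_i
\]
for every $k$ such that $b_k$ is an integer. It also returns $\sum_{a\in\mathbb Z}\max_{i:\,a_i=a}w_i$. Empty maxima are $0$.
\end{lemma}

\begin{proof}
Consider the intervals $[l_i,r_i]=[a_i,a_i+w_i]$. Their total length to the left of $s$ is
$F(s)=\sum_i\sigma(s-l_i)-\sum_i\sigma(s-r_i)$. The required sum is $F(b_k+1)-F(b_k)$, and Lemma~\ref{lem:hinge} applies.

For the maxima, sort the left and right endpoints separately and pair them in order. This preserves the number of intervals covering each point. Then replace $l_{(i)}$ by $\max\{l_{(i)},r_{(i-1)}\}$ for $i\ge2$. The new intervals have the same union and disjoint interiors. For them, $F(b_k+1)-F(b_k)$ is the required maximum, and their total length is the last quantity.
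\end{proof}

Suppose that each element $p$ of a finite set has $D$ integer \emph{ports} $h_1(p),\dots,h_D(p)$. One round of \emph{peeling} deletes every $p$ for which, for some $j$, no other element has the same $j$-th port. The next lemma is a standard expander estimate.

\begin{lemma}\label{lem:hash}
Let $D=\lceil4\log(3n)\rceil$. For every $k$ there are maps $h_1,\dots,h_D:[n]\to[32k]$ such that one round of peeling deletes at least half of any subset of $[n]$ with at most $k$ elements.
\end{lemma}

\begin{proof}
Choose all values independently and uniformly. Fix a set of size $z\le k$ and an index $j$, and expose the values of $h_j$ on the set one at a time. Each repeats an earlier value with conditional probability at most $1/32$. If fewer than $z/2$ elements have an unshared value, there are more than $z/4$ repetitions. This has probability at most $2^z32^{-z/4}=2^{-z/4}$. It happens for all $j$ with probability at most $(3n)^{-z}$, and $\sum_{z\ge1}n^z(3n)^{-z}<1$.
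\end{proof}

Our networks process $t$ \emph{requests}. Request $i$ has a \emph{presence} $\pi_i\in[0,1]$ and is \emph{live} if $\pi_i>0$. Its discrete data are assumed correct only while it is live, and it needs a correct answer only when $\pi_i=1$. A request can therefore change its discrete data continuously, by first lowering its presence to zero. The next lemma assigns ports in such a way that these transitions do not disturb the other requests.

\begin{lemma}\label{lem:sched}
Let $n\ge t$ and $D,R=\mathcal O(\log n)$. Suppose each live request $i$ is given an integer identity $p_i$ and integer ports $c_{i1},\dots,c_{iD}$, where equal identities have equal ports. A network of width $t(\log n)^C$ and depth $(\log n)^C$ computes scores $\rho_{ij}\in[0,\pi_i]$ and residual presences $\pi_i^*\in[0,\pi_i]$ such that:
\begin{enumerate}
\item[(a)] if $\rho_{ij},\rho_{i'j}>1/2$ and $c_{ij}=c_{i'j}$, then $p_i=p_{i'}$;
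\item[(b)] if $\pi_i=1$, then $\pi_i^*=1$ or $\max_j\rho_{ij}\ge7/8$;
\item[(c)] $\pi_i^*=0$ unless $p_i$ survives $R$ rounds of peeling of the set of live identities.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\pi^0=\pi$. For $r=0,\dots,R-1$, compute by Lemma~\ref{lem:keys}
\[
I^r_{ij}=\sigma\Big(\sum_{i':\,c_{i'j}=c_{ij}}\pi^r_{i'}-\sum_{i':\,p_{i'}=p_i}\pi^r_{i'}\Big),\qquad
\pi_i^{r+1}=\min\Big\{\pi_i^r,\ 8\min_jI^r_{ij}\Big\}.
\]
For live $i$, the number $I^r_{ij}$ is the total presence of other identities at its $j$-th port. For other $i$ it is merely nonnegative. Set $\pi^*=\pi^R$ and $\rho_{ij}=\max_r\sigma(\pi^r_i-I^r_{ij})$.

For (a), let the two scores be attained in rounds $r$ and $r'$, with $r\le r'$ by symmetry. If $p_i\ne p_{i'}$, then $I^r_{ij}\ge\pi^r_{i'}\ge\pi^{r'}_{i'}>1/2$. This gives $\rho_{ij}<1/2$, a contradiction.

For (b), consider the first round in which the presence drops below $1$. In that round $\pi^r_i=1$ and some $I^r_{ij}<1/8$.

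For (c), assume inductively that all identities with positive presence after $r$ rounds have survived $r$ rounds of peeling. If $p_i$ is deleted next, then some $I^r_{ij}=0$, and so $\pi_i^{r+1}=0$.
\end{proof}

\paragraph{Exchanges}
All our constructions use scores in the same way. Define
\[
\gamma(\rho)=\clip(4\rho-2),\qquad\alpha(\rho)=\clip(8\rho-6).
\]
A request makes several \emph{attempts}, each with a score $\rho$ not exceeding its presence. An attempt communicates with subnetworks, called \emph{servers}, whose inputs have integer keys. It sends $w$ to such an input as a message of value $\min\{\clip(w),\gamma(\rho)\}$. The input receives the maximum of its messages, by Lemma~\ref{lem:keys}. If all its senders of score above $1/2$ send the same $w\in[0,1]$, and one has score at least $3/4$, it receives exactly $w$.

The servers publish their clipped outputs as messages. Each attempt reads the ones it needs and forms a result $u$. The request then returns
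\begin{equation}\label{eq:accept}
\max_{\text{attempts}}\min\{\clip(u),\alpha(\rho)\}.
\end{equation}
This equals the desired answer in $[0,1]$ provided that every attempt of score above $3/4$ has the correct result and some attempt has score at least $7/8$.

\subsection{Minimizing the number of neurons}

The main step concerns arbitrary networks. Each of $t$ inputs chooses one of $t$ networks, called experts, and any number of inputs may choose the same one. Providing each input with all experts would multiply the width by $t^2$. We show that $t^{1+o(1)}$ is enough.

\begin{theorem}\label{thm:experts}
Let $F_1,\dots,F_t\in\mathcal N_m^\ell$ map $[0,1]^e$ into $[0,1]^{e'}$, where $e,e'\le m$. There is a network of width $mt\,2^{C\sqrt{\log t}}$ and depth $\ell+(\log t)^C$ with the following property. Given requests $(\pi_i,b_i,x_i)_{i\in[t]}$ with $x_i\in[0,1]^e$, and with $b_i\in[t]$ for live $i$, it returns $F_{b_i}(x_i)$ for every $i$ with $\pi_i=1$.
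\end{theorem}

\begin{proof}
We use phases $\mu=1,2,4,\dots$, ending at the first power of two that is at least $t$. Each phase has its own presences, starting with $\pi$. In phase $\mu$, the live requests will use at most $k_\mu=\lceil2t/\mu\rceil$ experts. This is clear for $\mu=1$. Put $D=\lceil4\log(3t)\rceil$ and $R=\lfloor\log t\rfloor+1$.

\paragraph{Assignment of slots}
Take $s_1,\dots,s_D:[t]\to[32\mu]$ from Lemma~\ref{lem:hash} with $k=\mu$. Apply Lemma~\ref{lem:sched} with identities $i$ and ports $32\mu b_i+s_j(i)$. Call the scores $\rho_{ij}$, and pass the residual presences to the next phase.

Requests for different experts never share a port. Hence, if an expert has at most $\mu$ live requests, all of them are peeled. Fewer than $t/\mu$ experts remain, as the next phase requires, and none remains after the last phase. By (b), each request with $\pi_i=1$ has a phase in which its presence is $1$ and some $\rho_{ij}\ge7/8$.

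\paragraph{Assignment of servers}
Take $h_1,\dots,h_D:[t]\to[32k_\mu]$ from Lemma~\ref{lem:hash} with $k=k_\mu$. The requests can read any fixed table indexed by $b_i$, by Lemma~\ref{lem:keys} with $t$ constant messages. Apply Lemma~\ref{lem:sched} to the presences of phase $\mu$, now with identities $b_i$ and ports $h_{j'}(b_i)$. Call the scores $\rho'_{ij'}$. All identities are peeled, so every request of presence $1$ has some $\rho'_{ij'}\ge7/8$.

For each $(j',s)\in[D]\times[32k_\mu]$, a server holds the experts in $h_{j'}^{-1}(s)$. We number them locally by $1,\dots,\beta$. Identify $[D]\times[32\mu]$ with a Behrend set $Z\subset[n_\mu]$, where $n_\mu\le\mu2^{C\sqrt{\log t}}$. Attempt $(i,j,j')$ has score $\min\{\rho_{ij},\rho'_{ij'}\}$. It goes to server $(j',h_{j'}(b_i))$ and uses the \emph{slot} $z\in Z$ corresponding to $(j,s_j(i))$.

By (a), all attempts of score above $1/2$ at one server ask for the same expert. Call its local number $b$. By (a) again, different requests among them use different slots.

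\paragraph{Construction of a server}
The server has a \emph{position} for each integer $v\in[1-n_\mu,\beta+n_\mu]$. A position receives a vector $y^0_v$ and two masks $\nu_v^{+1},\nu_v^{-1}$. An attempt with local expert number $b$ and slot $z$ sends $x_i$ to $y^0_{b+z}$, and sends $1$ to both $\nu^{+1}_{b+z}$ and $\nu^{-1}_{b-z}$. The keys are obtained from a table indexed by $b_i$ by adding the constants $\pm z$. Thus $y^0$ is supported on $b+Z$, and $\nu^{\pm1}$ on $b\pm Z$.

Write expert $a\in[\beta]$ as the composition of the maps $y\mapsto\sigma(W_a^\lambda y+c_a^\lambda)$ for $\lambda=1,\dots,\ell+1$. The last $\sigma$ is harmless because the outputs are nonnegative. With $\varepsilon=(-1)^\lambda$, the server computes
\begin{equation}\label{eq:layer}
y^\lambda_v=\sigma\Bigg(\sum_{z\in Z:\ v-\varepsilon z\in[\beta]}
\Big(W^\lambda_{v-\varepsilon z}\,y^{\lambda-1}_{v-2\varepsilon z}+c^\lambda_{v-\varepsilon z}\,\nu^{-\varepsilon}_{v-2\varepsilon z}\Big)-M_\lambda(1-\nu_v^{\varepsilon})\mathbf 1\Bigg).
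\end{equation}
This is one ReLU layer with fixed weights. All inputs of the server lie in $[0,1]$, so we may successively choose $M_\lambda$ larger than every possible entry of the sum. Then $y^\lambda$ is supported on $b+\varepsilon Z$.

Consider an attempt of score above $3/4$ with slot $z_0$. Both its masks equal $1$, and $y^0_{b+z_0}=x_i$. Take $v=b+\varepsilon z_0$ in \eqref{eq:layer}. The term of $z$ vanishes unless $v-2\varepsilon z=b-\varepsilon z'$ for some $z'\in Z$. This says $z_0+z'=2z$, which forces $z=z_0$. Therefore
\[
y^\lambda_{b+\varepsilon z_0}=\sigma\big(W_b^\lambda\,y^{\lambda-1}_{b-\varepsilon z_0}+c_b^\lambda\big).
\]
After $\ell+1$ layers, the attempt reads $F_{b_i}(x_i)$ at position $b+(-1)^{\ell+1}z_0$. Applying \eqref{eq:accept} coordinatewise to the attempts of all phases gives the answer.

\paragraph{Width and depth}
For fixed $\mu$ and $j'$, the numbers $\beta$ add up to $t$. The servers therefore have at most $t+64k_\mu n_\mu\le t2^{C\sqrt{\log t}}$ positions in total. There are $\mathcal O(\log^2t)$ pairs $(\mu,j')$ and $\mathcal O(t\log^3t)$ attempts. We compute all scores first and then run all servers in parallel. Lemmas~\ref{lem:keys} and \ref{lem:sched} give the stated bounds.
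\end{proof}

We can now answer Question~\ref{q1}.

\begin{theorem}\label{thm:neurons}
For every $g\in\mathcal A_P$ and integer $\ell\ge1$, the map $g^{\times t}$ is represented with width $\big(\sqrt{tP/\ell}+t\big)2^{C\sqrt{\log t}}$ and depth $\ell+(\log t)^C$. In particular, for $t\le P$ it is represented with
\[
\sqrt{tP}\;2^{C\sqrt{\log t}}\quad\text{neurons.}
\]
\end{theorem}

\begin{proof}
Rescale so that $0\le g\le1$, and refine the grid to $t\lceil P/t\rceil$ segments. Let $0=\theta_0<\dots<\theta_t=1$ split them into equal groups. Choose $\eta>0$ such that every segment is longer than $12\eta$. Let $F_b$ agree with $g$ on $[\theta_{b-1},\theta_b+6\eta]\cap[0,1]$, extended by constants. It has at most $\lceil P/t\rceil+3$ segments, so $F_b\in\mathcal N_m^{\ell+1}$ with $m=\mathcal O\big(1+\sqrt{P/(t\ell)}\big)$.

We make two runs, with $\Theta=\{\theta_1,\dots,\theta_{t-1}\}$ and with this set shifted by $6\eta$. In each run put
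\begin{gather*}
b(x)=1+\sum_{\theta\in\Theta}\clip\Big(\frac{x-\theta}\eta\Big),\\
\delta(x)=3-\sum_{\theta\in\Theta}\sigma\Big(3-\frac{|x-\theta|}\eta\Big)=\min\Big\{3,\frac{\operatorname{dist}(x,\Theta)}\eta\Big\}.
\end{gather*}
Lemma~\ref{lem:hinge} evaluates both functions at all $x_i$. If $\delta(x)\ge1$, then $b(x)\in[t]$ and $F_{b(x)}(x)=g(x)$.

Apply Theorem~\ref{thm:experts} with $b_i=b(x_i)$ and $\pi_i=\clip(\delta(x_i)-1)$, and call the outputs $u_i$. The number $\min\{\sigma(u_i),\clip(\delta(x_i)-2)\}$ is at most $g(x_i)$, with equality if $\delta(x_i)=3$. Every point has $\delta=3$ in at least one run. The maximum over the two runs is thus $g(x_i)$.
\end{proof}

\subsection{Minimizing the number of parameters}

The layers \eqref{eq:layer} repeat each weight many times. To save parameters, we store linear combinations of the data instead.

A \emph{lookup} in a fixed table $T\in\mathbb R^n$ takes $t$ requests $(\pi_i,p_i,z_i)$, with $p_i\in[n]$ and $z_i\in[0,1]$ for live $i$. It returns $z_iT_{p_i}$ whenever $\pi_i=1$. Since $z(T_p+c)-cz=zT_p$, we may shift and rescale the table. A \emph{table server} for a set of indices $p\in[n]$ is a CPwL function $G$ on $[0,1]$ satisfying
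\begin{equation}\label{eq:table}
G\Big(\frac{2p+z}{2n+1}\Big)=zT_p\qquad\text{for these $p$ and all }z\in[0,1].
\end{equation}
If it holds $n'$ entries, it needs at most $2n'+1$ segments.

\begin{lemma}\label{lem:code}
Let $n\le2P$ and $N\ge(t\log P)^C$. A lookup in any table of length $n$ takes width $\mathcal O(N)$ and depth $\mathcal O(n/N^2)+(t\log P)^C$.
\end{lemma}

\begin{proof}
Choose a prime $q$ with $t^2\le q\le2t^2$, and normalize the entries to $[0,1/q]$. Pad the table with zeros and arrange it in $\lceil n/q^4\rceil$ rows, with columns indexed by $\mathbb F_q^4$. Give each pair $(i,j)\in[t]^2$ its own direction $v_{ij}$ of the form $(1,a,a^2,a^3)$. Any four of these directions are linearly independent.

Create one table server for each column. For each line of $\mathbb F_q^4$ with direction some $v_{ij}$, create a server holding the real sum of the columns on that line. There are at most $q^4+t^2q^3\le2q^4$ servers, with $\mathcal O(n+q^4)$ segments in total. Running them one after another, while carrying their inputs and outputs, takes width $\mathcal O(N)$ and depth $\mathcal O(n/N^2+q^4)$.

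Let $y_i$ be the column of $p_i$. Attempt $(i,j)$ uses $q$ servers: that of the line through $y_i$ in direction $v_{ij}$, and those of the $q-1$ points of this line other than $y_i$. It asks each for $z_i$ times its entry in the row of $p_i$. The first reply minus the other replies is $z_iT_{p_i}$. The row and the names of the servers are found by integer arithmetic.

Two attempts of one request share no server. If attempts $(i,j)$ and $(i',j')$ of different live requests share a server, then
\[
y_i-y_{i'}=a\,v_{ij}+a'\,v_{i'j'}\qquad\text{with }a,a'\ne0.
\]
By linear independence, this holds for at most one pair $(j,j')$. Each of the other $t-1$ requests thus meets at most one attempt of request $i$. Consequently one of its $t$ attempts shares no server with any live request.

Let every attempt send the message $\pi_i$ to each of its servers. By Lemma~\ref{lem:keys}, it obtains the sum $S_{ij}$ of all messages at these servers. Define its score by $\rho_{ij}=\sigma\big(\pi_i-\sigma(S_{ij}-q\pi_i)\big)$. Two attempts sharing a server cannot both have score above $1/2$. If $\pi_i=1$, some attempt of $i$ has score $1$. An exchange completes the lookup, and all routing has size $(t\log P)^C$.
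\end{proof}

\begin{lemma}\label{lem:search}
Let $\Theta\subset\mathbb R$ with $1\le|\Theta|\le P$, let $\eta>0$, and let $U$ be constant on each component of $\mathbb R\setminus\Theta$. From $x_1,\dots,x_t$ one can compute presences $\pi_i$ and values $u_i$ such that
\begin{itemize}
\item $\pi_i>0$ implies $x_i\notin\Theta$ and $u_i=U(x_i)$;
\item $\operatorname{dist}(x_i,\Theta)\ge\eta$ implies $\pi_i=1$.
\end{itemize}
This takes $\mathcal O(1)$ lookups of length $2^l$, with all $z_i=1$, and $\mathcal O(t)$ further neurons, for each $l$ with $2^l\le P$.
\end{lemma}

\begin{proof}
Put $r=\lceil\log(P+1)\rceil$. Repeating points if necessary, arrange $\Theta$ in a complete binary search tree with $2^r-1$ inner nodes. Each input $x$ keeps a node index and a margin $m^l$, beginning at the root with $m^0=r+1$. Its presence at level $l$ is $\pi^l=\clip(m^l-l)$.

At level $l$, look up the point $\theta$ of the current node and set
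\[
s=(r+1)(x-\theta)/\eta,\qquad m^{l+1}=\min\{m^l,|s|\}.
\]
Use the bit $\clip(s)$ to choose a child. If $\pi^{l+1}>0$, then $m^l>l+1$. Hence $\pi^l=1$ and the lookup was correct. Moreover $|s|>1$, so the bit is exact. By induction, all live requests have correct indices. At the last level, also look up the values of $U$ at both children and select one by the bit. Return $\pi^r$. If $\operatorname{dist}(x,\Theta)\ge\eta$, the margin stays at $r+1$, and $\pi^r=1$.
\end{proof}

Several functions $U$ can be handled in one search by adding lookups at the last level. We now answer the first part of Question~\ref{q2}.

\begin{theorem}\label{thm:params}
If $N^2L\ge CP$ and $\min\{N,L\}\ge(t\log P)^C$, then $g^{\times t}\in\mathcal N_N^L$ for every $g\in\mathcal A_P$.
\end{theorem}

\begin{proof}
We may assume that $P\ge6$, that $0\le g\le1/t$, and that the knots are $0=\xi_0<\dots<\xi_P=1$. Add $\xi_{-1}=-1$ and $\xi_{P+1}=2$. On $[0,1]$ write $g=\sum_{p=0}^Pg_p$, where $g_p$ is $g(\xi_p)$ times the nodal basis function supported on $[\xi_{p-1},\xi_{p+1}]$. There are three real tables $T^{-1},T^0,T^1$ with
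\begin{equation}\label{eq:hat}
g_p(x)=\sum_{e=-1}^1T_p^e\,\frac{\sigma(\xi_{p+e}-x)}2.
\end{equation}
The fractions lie in $[0,1]$ for $x\in[0,1]$.

Fix a residue class of $p$ modulo $3$. The intervals $[\xi_{p-1},\xi_{p+1}]$ of this class are separated by gaps. Let $\Theta$ consist of the midpoints of the gaps, and let $\eta$ be half the length of the shortest segment. Each component of $\mathbb R\setminus\Theta$ contains one such interval. Lemma~\ref{lem:search} gives each live request the corresponding index $p_i$ and the knots $\xi_{p_i+e}$. If $x_i$ lies in the interval, then $\pi_i=1$.

Evaluate \eqref{eq:hat} by three lookups with presences $\clip(2\pi_i)$, and call the result $u_i$. Put
\begin{equation}\label{eq:gate}
w_i=\min\{\sigma(u_i),\ \sigma(2\pi_i-1)\}.
\end{equation}
If $x_i$ lies in an interval of the class, then $w_i=g_{p_i}(x_i)$. Otherwise $w_i=0$, since either $\pi_i\le1/2$ or $u_i=g_{p_i}(x_i)=0$. Adding the three classes gives $g(x_i)$.

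The lengths of all tables add up to $\mathcal O(P)$, and there are $\mathcal O(\log P)$ lookups. By Lemma~\ref{lem:code}, the width is $\mathcal O(N)$ and the depth is $\mathcal O(P/N^2)+(t\log P)^C$. Replace $N$ by a small constant multiple of itself and enlarge $C$.
\end{proof}

\subsection{Sums at general width and depth}

For $g^{+t}$, all inputs that need the same table entry can be served together. This permits a cheaper lookup.

\begin{lemma}\label{lem:hashed}
Let $t\le P$, $n\le2P$ and $N\ge t(\log P)^C$. Take $h_1,\dots,h_D:[2P]\to[32t]$ from Lemma~\ref{lem:hash}. Suppose that live requests are given their ports $h_j(p_i)$, and that live requests with equal $p_i$ have equal $z_i$. Then a lookup of length $n$ takes width $\mathcal O(N)$ and depth
\begin{equation}\label{eq:depth}
(\log P)^C\Big(1+\frac P{N^2}+\frac{\sqrt{tP}}N\Big).
\end{equation}
\end{lemma}

\begin{proof}
Normalize the table to $[0,1]$, and let table server $(j,s)$ hold the $n_{js}$ entries with $h_j(p)=s$. Apply Lemma~\ref{lem:sched} with identities $p_i$ and $R=\lfloor\log t\rfloor+1$. All identities are peeled, so each request with $\pi_i=1$ has a score of at least $7/8$. Attempts of score above $1/2$ at one server have equal $p_i$, and hence send the same argument in \eqref{eq:table}. An exchange gives the answers.

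Run the servers with $n_{js}\ge N^2$ one after another, in depth $\mathcal O(n_{js}/N^2)$ each. Each of the others takes depth $2$ and width $\mathcal O(1+\sqrt{n_{js}})$. Pack these greedily into groups of width $\mathcal O(N)$. Since $\sum_sn_{js}=n$ and $\sum_s\sqrt{n_{js}}\le\sqrt{32tn}$ for each $j$, the total depth is bounded by \eqref{eq:depth}.
\end{proof}

\begin{theorem}\label{thm:sums}
Let $t\le P$ and $\Lambda=(\log P)^C$. If
\[
N\ge t\Lambda,\qquad L\ge\Lambda,\qquad\min\{N^2L,\ N^2L^2/t\}\ge P\Lambda,
\]
then $g^{+t}\in\mathcal N_N^L$ for every $g\in\mathcal A_P$.
\end{theorem}

\begin{proof}
Follow the proof of Theorem~\ref{thm:params}, using Lemma~\ref{lem:hashed} for the lookups. To provide the ports during the search, let each node store the ports of its two children. These are read along with $\theta$ and selected by the same bit. The ports of the root are constants, and those of the final index $p_i$ are further outputs of the search. This takes $\mathcal O(\log^2P)$ lookups, all with $z_i=1$.

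Let $H(s)=\frac1{2t}\sum_i\sigma(s-x_i)$. Summing \eqref{eq:hat} over the inputs gives
\[
V_p:=\sum_{i=1}^tg_p(x_i)=\sum_{e=-1}^1tT^e_p\,H(\xi_{p+e})\in[0,1].
\]
Lemma~\ref{lem:hinge} computes $H(\xi_{p_i+e})\in[0,1]$ for all live $i$. These numbers agree for requests with equal $p_i$. Three lookups with presences $\clip(2\pi_i)$ therefore give $u_i=V_{p_i}$ whenever $\pi_i\ge1/2$.

Define $w_i$ by \eqref{eq:gate}. Then $(p_i,w_i)$ is a message, and $w_i\le V_{p_i}$ if $w_i>0$. If $p$ is in the residue class and $V_p>0$, some $x_i$ lies in the support of $g_p$. This request has $p_i=p$ and $w_i=V_p$. Hence the last output of Lemma~\ref{lem:keys} is the sum of $V_p$ over the class. Adding the three classes gives $g^{+t}$.

The width is $\mathcal O(N)$ and the depth has the form \eqref{eq:depth}. The theorem follows when the exponent in $\Lambda$ is large enough.
\end{proof}

\section{The optimality of the expressivity}\label{sec:lower}

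Summing the outputs costs no neurons, so a lower bound for $g^{+t}$ also holds for $g^{\times t}$. Parameter counting alone only shows that about $\sqrt P$ neurons are needed. The further factor $\sqrt t$ comes from the product form of the derivatives of a network with respect to its weights.

\begin{theorem}\label{thm:lower}
Let $1\le t\le P$ and $P\ge2$. If every $g^{+t}$ with $g\in\mathcal A_P$ is represented by a ReLU DNN with at most $n$ neurons, of any depth, then $n\ge\sqrt{tP}/14$. If all these functions belong to $\mathcal N_N^L$, then
\[
N\ge t,\qquad N^2L\ge P/4,\qquad N^2L^2\ge tP/196.
\]
\end{theorem}

\begin{proof}
A network whose first layer has fewer than $t$ neurons is constant along some direction. The function $\sum_i|x_i-1/2|$ has a strict interior minimum, so $n\ge t$ and $N\ge t$.

The class $\mathcal N_N^L$ now has at most $4N^2L$ parameters. The map from the parameters to the values at the points $(p/P,\dots,p/P)$, $0\le p\le P$, is locally Lipschitz and onto $\mathbb R^{P+1}$. Hence $4N^2L\ge P+1$. The remaining claim about $N,L$ follows from the bound on $n$, which we prove next.

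Let $G=\lfloor P/t\rfloor$. Choose distinct nodes $\xi_{i,p}$, for $i\in[t]$ and $p\in[G]$, of the uniform grid with $P$ segments. For $\omega\in[G]^t$, put $x^\omega=(\xi_{1,\omega_1},\dots,\xi_{t,\omega_t})$. For every $v\in\mathbb R^{t\times G}$, some network $f_\theta$ with at most $n$ neurons satisfies
\begin{equation}\label{eq:interp}
f_\theta(x^\omega)=\sum_{i=1}^tv_{i,\omega_i}\qquad\text{for all }\omega.
\end{equation}
There are finitely many architectures, and finitely many sign patterns of their preactivations at the points $x^\omega$. For one architecture and one pattern, the semialgebraic set of attainable $v$ has nonempty interior. A semialgebraic relation has a semialgebraic selection, which is $C^1$ off a set of lower dimension \cite{vdd}. Thus, on some open set, \eqref{eq:interp} has a $C^1$ solution $\theta(v)$ with this fixed pattern.

Replace each ReLU at $x^\omega$ by the identity or by zero, according to the pattern. This gives a polynomial in $\theta$ that agrees with $f_\theta(x^\omega)$ along $\theta(v)$. Fix $v$. By the chain rule, the derivative of this polynomial with respect to the weight from unit $s$ to unit $r$ is $B_r(\omega)A_s(\omega)$. Here $A_s$ is the value of unit $s$, and $B_r$ is the derivative with respect to the preactivation of unit $r$. Biases count as weights from a constant unit. There are at most $M=2n+t+2$ functions $A_s,B_r$ on $[G]^t$.

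Differentiate \eqref{eq:interp} with respect to $v_{i,p}$. It follows that the indicator of $\{\omega_i=p\}$ is a quadratic form in these $M$ functions. Multiplying over $i$, the indicator of each point of $[G]^t$ is a form of degree $2t$ in them. These $G^t$ indicators are linearly independent, so
\[
G^t\le\binom{M+2t}{2t}\le\Big(\frac{\mathrm e\,(M+2t)}{2t}\Big)^{2t}\le\Big(\frac{7\mathrm e\,n}{2t}\Big)^{2t}.
\]
Since $G\ge P/(2t)$, we obtain $n\ge\sqrt{2tP}/(7\mathrm e)\ge\sqrt{tP}/14$.
\end{proof}

Thus the neuron count in Theorem~\ref{thm:neurons} is optimal up to $2^{\mathcal O(\sqrt{\log t})}$, the parameter count in Theorem~\ref{thm:params} up to a constant, and Theorem~\ref{thm:sums} up to powers of $\log P$. Moreover, $N^2L=\mathcal O(P)$ forces both $N$ and $L$ to be at least a constant times $t$. A polynomial condition on $\min\{N,L\}$ in Theorem~\ref{thm:params} is therefore necessary.

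\section{A new representation result for Kolmogorov superpositions}\label{sec:kst}

Consider superpositions of the form
\begin{equation}\label{eq:kst}
f(x)=\sum_{k=0}^{2d}g\Big(c_k+\sum_{i=1}^d\lambda_i\,\phi(x_i+a_k)\Big),\qquad x\in[0,1]^d.
\end{equation}
By KST, every continuous $f$ has this form with continuous $g$ and $\phi$ \cite{sprecher,lorentz}. Lorentz's form \eqref{eq:lorentz} is the case $c_k=0$, $a_k=2k$ and $\phi(x+2k)=\phi_k(x)$.

Let $\mathcal K^d_{P,Q}$ be the class of functions \eqref{eq:kst} in which $g$ and $\phi$ are CPwL on $\mathbb R$ with at most $P$ and $Q$ segments, and $a_k,c_k,\lambda_i$ are arbitrary. The approximants in \cite{he} are of this type. Using one block for each occurrence of $g$ and $\phi$ costs at least order $dP+d^2Q$ parameters and $d\sqrt P+d^2\sqrt Q$ neurons.

\begin{theorem}
Let $d\ge2$ and $P,Q\ge4$.
\begin{enumerate}
\item If $N^2L\ge C(P+Q)$ and $\min\{N,L\}\ge(d\log(P+Q))^C$, then $\mathcal K^d_{P,Q}\subset\mathcal N_N^L$. Conversely, this inclusion implies $N^2L\ge(P+Q)/8$.
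\item Every $f\in\mathcal K^d_{P,Q}$ is represented with $\big(\sqrt{dP}+d\sqrt Q+d^2\big)2^{C\sqrt{\log d}}$ neurons. If $P\ge d$, some $f\in\mathcal K^d_{P,Q}$ needs at least $\sqrt{dP}/14$ neurons.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale the compact ranges of the arguments to $[0,1]$. Then \eqref{eq:kst} is a composition of affine maps with $\phi^{\times d(2d+1)}$ and $g^{\times(2d+1)}$. Theorems~\ref{thm:params} and \ref{thm:neurons} give the upper bounds.

Take $\lambda=(1,0,\dots,0)$ and $a_k=c_k=0$, and let one of $g,\phi$ be the identity. This shows that the class contains every function of $x_1$ in $\mathcal A_P\cup\mathcal A_Q$. Theorem~\ref{thm:lower} with $t=1$ gives $N^2L\ge\max\{P,Q\}/4$.

For the last claim, let $\phi$ be the symmetric hat of height $1$ on $[0,1/d]$. Take $\lambda_i=1$ and $c_k=0$, with $a_k=-(k-1)/d$ for $k\in[d]$ and $a_k=2$ otherwise. Substitute $x_i=(i-1)/d+y_i/(2d)$ with $y\in[0,1]^d$. Then $f(x)=g^{+d}(y)+(d+1)g(0)$, and Theorem~\ref{thm:lower} applies with $t=d$.
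\end{proof}

In particular, if $P\ge dQ+d^3$, the worst-case number of neurons is $d^{1/2+o(1)}\sqrt P$. For fine grids, the optimal number of parameters is of order $P+Q$, with constants that do not depend on $d$.

\section{Conclusion}\label{sec:end}

We have shown that a ReLU DNN can use one stored CPwL function at many inputs, exactly and without weight sharing. For $t$ copies, the number of neurons grows by the factor $t^{1/2+o(1)}$. In a deep enough network, the number of parameters grows only by a constant factor. For sums we obtained the full trade-off between width and depth up to logarithms, and for Kolmogorov superpositions a parameter count free of the dimension.

Several questions remain. For $g^{\times t}$, the two optimal counts are attained by different networks, and we do not know whether the trade-off of Theorem~\ref{thm:sums} holds there too. We also do not know whether the factor $2^{C\sqrt{\log t}}$, which comes from Behrend's sets, is necessary. The weights in our constructions are not bounded independently of $g$, and a version with controlled weights would be useful. Finally, our results concern superpositions of univariate functions. They do not settle the question in \cite{he} about general CPwL functions of several variables.

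\end{document}
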